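\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gS}{\gamma^{\mathcal{S}}}
\newcommand{\gA}{\gamma^{\mathcal{A}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\title{Periodic-GP without Grids: A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic-GP-UCB, introduced by Cai, Cen, Leng and Song, is a Gaussian process bandit algorithm for rewards that repeat with a known period. We give a short proof of its regret theorem, for finite and for continuous action spaces, with the original hypotheses, exploration parameters and constants. The proof uses no discretization, no simultaneous confidence band and no entropy. One Gaussian tail bound shows that a fixed action rarely beats the chosen action by much, and the theorem follows by summing or integrating this bound over the actions. We also prove the accompanying information gain bounds directly, so that the explicit regret rate does not rely on any earlier bandit result.
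\end{abstract}

\section{Introduction}

Many sequential decisions are made in a seasonal environment. The best place to send a driver, for example, changes from hour to hour but is much the same from day to day. \citet{cai} model such a reward by a Gaussian process (GP) whose kernel has period $\tau$ in time, and choose actions by an upper confidence bound (UCB). Their main theorem states that, with probability at least $1-\delta$, the cumulative regret of this algorithm satisfies
$$R_T\le\sqrt{c_3T\beta_T\gS_T}+\pi^2/6\qquad\text{for all }T\ge1,$$
where $\beta_T$ is the exploration parameter and $\gS_T$ is the maximum information gain. For the squared exponential kernel in dimension $d$, this leads to the rate $\mathcal{O}\big(\sqrt{\tau T\{\log(T/\tau)\}^{d+2}}\big)$.

The usual proof first shows that the reward is well estimated at many actions at once, which requires a grid when the action space is continuous. In this work we look instead at one random set: the actions that beat the chosen action by more than twice its exploration bonus. By the UCB rule, any fixed action lies in this set with probability at most $e^{-\beta_t/2}$, so the set has small expected size. When the regret is large, however, the set contains the best action, and in the continuous case a shrunken copy of the whole action space. Hence large regret is unlikely.

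Our contribution is the resulting proof of the main theorem (Theorem~\ref{thm1}), which takes under a page in Appendix~\ref{app:A}. To make the explicit rate self-contained as well, Appendix~\ref{app:B} derives the bounds on $\gS_T$ by known matrix techniques. The proof of Theorem~\ref{thm1} does not use them.

\section{Framework}

\subsection{Problem Statement}

In round $t=1,2,\dots$ a learner picks an action $a_t$ from a set $\A$ and observes $y_t=f(a_t,t)+\epsilon_t$. The noise variables are i.i.d.\ $N(0,\sigma^2)$, with $\sigma>0$ known, and are independent of $f$. With $a_t^*$ a maximizer of $f(\cdot,t)$, the instantaneous and cumulative regrets are
$$r_t=f(a_t^*,t)-f(a_t,t),\qquad R_T=\sum_{t=1}^T r_t .$$

\subsection{Periodic Stationary Model}

The reward $f$ is a centered GP on $\mathcal{S}=\A\times\{1,2,\dots\}$ with the known covariance
$$k\{(a,t),(a',t')\}=k_\A(a,a')\,k_\tau(t,t'),\qquad
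k_\tau(t,t')=\exp\Big[-\frac{2}{l_0^2}\sin^2\frac{\pi(t-t')}{\tau}\Big],$$
where $k_\A(a,a)\le1$, $l_0>0$, and $\tau$ is a positive integer. The only feature of the kernel $k_\tau$ that we need is that it equals $1$ when $t\equiv t'\pmod\tau$.

\subsection{Related Works}\label{sec:related}

Regret bounds of this form go back to \citet{srinivas}. They were extended to contexts by \citet{krause}, to drifting rewards by \citet{bogunovic}, and to periodic rewards by \citet{cai}. For finitely many actions, the argument uses a confidence interval at every action; see \citet{kristiadi} for an exposition. For continuous actions, it combines a confidence band on a grid, a confidence bound at the chosen action, and a bound on the derivatives. Recent analyses keep this scheme, including those of \citet{bardou} for general temporal kernels, \citet{mandl} for constant exploration, and \citet{iwazaki} for sharper static rates. \citet{roy} avoid discretization in a different problem, the frequentist expected regret of Thompson sampling.

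Our ingredients have precedents. Shrinking a convex set toward an optimum and comparing volumes is a classical device, used in online learning by \citet{blum} and \citet{hazan}. Measuring the fraction of actions that beat the learner is the idea of quantile regret \citep{chaudhuri}. The Gaussian posterior of a difference between two arms is familiar from best-arm identification \citep[e.g.,][]{qin}. We have not seen these ideas combined to prove the GP-UCB bound. The final summation over rounds is the standard one of \citet{srinivas}, written with determinants as in \citet{dani}.

The results on $\gS_T$ are not new. Theorem~\ref{thm2}, which \citet{cai} prove with entropy, is a case of Fischer's determinant inequality \citep[Section 7.8]{horn}. For the kernel rates we use a low-rank projection as in \citet{vakili}, together with polynomial approximation of Fourier features as in \citet{janz} and \citet{maran}. Sharp rates are given by \citet{janz}.

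\section{Method}

We recall the two parts of the Periodic-GP-UCB algorithm.

\subsection{Reward Learning Algorithm}

Put $s_i=(a_i,i)$, $K_t=[k(s_i,s_j)]_{i,j\le t}$ and $k_{1:t}(s)=[k(s_i,s)]_{i\le t}$. Each action is a function of earlier observations, so the likelihood is the same as for a fixed design. Given $y_{1:t}$, the reward is therefore a GP whose mean and variance are
\begin{equation}\label{post}
\begin{split}
\mu_t(s)&=k_{1:t}(s)^\top(K_t+\sigma^2I)^{-1}y_{1:t},\\
\sigma_t^2(s)&=k(s,s)-k_{1:t}(s)^\top(K_t+\sigma^2I)^{-1}k_{1:t}(s)\ \in[0,1].
\end{split}
\end{equation}

\subsection{Action Selection Strategy}

With ties broken measurably, the algorithm plays
\begin{equation}\label{ucb}
a_t\in\argmax_{a\in\A}\big\{\mu_{t-1}(a,t)+\sqrt{\beta_t}\,\sigma_{t-1}(a,t)\big\}.
\end{equation}
The rule presupposes that $\beta_t$ is a nonnegative real number. \citet{cai} print the exponent of $\beta_t$ as $-1/2$, but their proofs use $+1/2$, as we do.

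\section{Regret Analysis}

\subsection{Preliminary Definitions}

The mutual information between a Gaussian vector with covariance $K$ and its noisy observation is $\frac12\log\det(I+\sigma^{-2}K)$. The two maximum information gains are accordingly
$$\gS_T=\sup_{a_1,\dots,a_T\in\A}\tfrac12\log\det(I+\sigma^{-2}K_T),\qquad
\gA_n=\sup_{a_1,\dots,a_n\in\A}\tfrac12\log\det\big(I+\sigma^{-2}[k_\A(a_i,a_j)]_{i,j\le n}\big).$$
Actions may repeat, as they must when $T>|\A|$.

\subsection{Regret Bound of Periodic-GP-UCB}

The following is Theorem 1 of \citet{cai}. We prove it in Appendix~\ref{app:A}.

\begin{theorem}\label{thm1}
Fix $\delta\in(0,1)$ and assume one of the following two conditions.

1. The set $\A$ is finite and $\beta_t=2\log\{|\A|\pi^2t^2/(6\delta)\}$.

2. The set $\A\subset[-v/2,v/2]^d$ is compact and convex. The paths $f(\cdot,t)$ are differentiable, and there are $c_1,c_2>0$ such that
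$$\Pr\Big\{\sup_{a\in\A}\Big|\frac{\partial f(a,t)}{\partial a^{(j)}}\Big|\ge L\Big\}\le c_1e^{-(L/c_2)^2}\qquad(L>0,\ t\ge1,\ 1\le j\le d).$$
The exploration parameter is
$$\beta_t=2\log\frac{\pi^2t^2}{3\delta}+2d\log\Bigg\{c_2vdt^2\sqrt{\log\frac{c_1d\pi^2t^2}{3\delta}}\Bigg\}.$$

Then, with $c_3=8/\log(1+\sigma^{-2})$, the rule \eqref{ucb} satisfies
$$\Pr\Big\{R_T\le\sqrt{c_3T\beta_T\gS_T}+\pi^2/6\ \text{ for all }T\ge1\Big\}\ge1-\delta.$$
Under condition 1 the term $\pi^2/6$ can be omitted.
\end{theorem}

\begin{remark}
A grid proof has two details to attend to. It needs a grid inside $\A$ with an integer number of points. It also needs a separate confidence bound at $a_t$, which is generally off the grid. \citet{cai} pass over both, and \citet{bardou} work with a slightly larger $\beta_t$ that contains a ceiling. Neither detail arises in our proof, since a convex set can be shrunk by any real factor and $a_t$ is part of the one Gaussian variable that we bound.
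\end{remark}

\subsection{Characterizing $\gS_T$ in Periodic-GP-UCB}

The remaining bounds come from one standard inequality, applied with two choices of $D$. The proofs are in Appendix~\ref{app:B}.

\begin{lemma}\label{lem}
For positive definite matrices $M$ and $D$ of the same size,
$$\log\det M\le\log\det D+\tr\{D^{-1}(M-D)\}.$$
\end{lemma}

A block diagonal $D$ gives Theorem 2 of \citet{cai}.

\begin{theorem}\label{thm2}
For every $T\ge1$, we have $\gS_T\le\tau\,\gA_{\lceil T/\tau\rceil}$.
\end{theorem}

Taking $D$ to be a low-rank perturbation of the identity gives the rates.

\begin{coro}\label{coro}
Let $\A\subset\mathbb{R}^d$ be bounded and $T\ge2\tau$. The following bounds hold with constants independent of $T$ and $\tau$.

1. For the linear kernel $k_\A(a,a')=a^\top a'$, with $\|a\|\le1$ on $\A$,
$$\gS_T=\mathcal{O}\{d\tau\log(T/\tau)\}.$$

2. For the squared exponential kernel $k_\A(a,a')=\exp\{-\|a-a'\|^2/(2l^2)\}$,
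$$\gS_T=\mathcal{O}\big[\tau\{\log(T/\tau)\}^{d+1}\big].$$

3. For the unit-variance Mat\'ern kernel with smoothness $\nu>0$ and length scale $l$,
$$\gS_T=\mathcal{O}\big\{\tau(T/\tau)^{d/(2\nu+d)}\log(T/\tau)\big\}.$$
\end{coro}

These bounds imply Corollary 1 of \citet{cai}, whose Mat\'ern exponent $d(d+1)/\{2\nu+d(d+1)\}$ is larger. For fixed $\delta$ we have $\beta_T=\mathcal{O}(\log T)$, and $\log T\le2\log(T/\tau)$ once $T\ge\tau^2$. Theorem~\ref{thm1} and part 2 thus give the rate stated in the introduction.

\section{Discussion}

The regret theorem needs only a comparison between one fixed action and the chosen action. The geometry of $\A$ enters afterwards, when this comparison is summed or integrated over the actions.

The same proof covers two extensions. First, it uses neither periodicity nor the product form of the kernel. Theorem~\ref{thm1} therefore holds for every covariance with $k(s,s)\le1$, including static and drifting models. Second, convexity and smoothness serve only to make the nearly optimal actions plentiful. Suppose that, for some fixed probability measure on $\A$, the actions within $t^{-2}$ of the best reward have mass at least $1/N_t$, except with probability $3\delta/(\pi^2t^2)$. If $f$ is jointly measurable and the numbers $N_t\ge1$ are nondecreasing, the bound holds with $\beta_t=2\log\{N_t\pi^2t^2/(3\delta)\}$.

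\newpage
\appendix
\begin{center}
\textbf{\Large Supplementary to `Periodic-GP without Grids'}
\end{center}

\section{Proof of Theorem \ref{thm1}}\label{app:A}

Put $\delta_t=6\delta/(\pi^2t^2)$, so that $\sum_t\delta_t=\delta$. Write $u_t=\sigma_{t-1}(a_t,t)$ and
$$B_t=\big\{a\in\A:\ f(a,t)-f(a_t,t)>2\sqrt{\beta_t}\,u_t\big\}.$$

\textbf{Step 1 (one fixed action):}
Fix $a\in\A$ and condition on $y_{1:t-1}$, which determines $a_t$, $u_t$ and $u=\sigma_{t-1}(a,t)$. The difference $f(a,t)-f(a_t,t)$ is then Gaussian. Its mean is at most $\sqrt{\beta_t}(u_t-u)$ by \eqref{ucb}, and its standard deviation is at most $u_t+u$ by the triangle inequality. So its mean plus $\sqrt{\beta_t}$ standard deviations is at most $2\sqrt{\beta_t}\,u_t$, and the Gaussian tail bound gives
\begin{equation}\label{one}
\Pr(a\in B_t)\le e^{-\beta_t/2}.
\end{equation}

\textbf{Step 2 (one round):}
We show that
\begin{equation}\label{round}
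r_t\le2\sqrt{\beta_t}\,u_t+t^{-2}
\end{equation}
fails with probability at most $\delta_t$.

\emph{Finite action space.} Summing \eqref{one} over $a$ gives $\Pr(B_t\ne\emptyset)\le|\A|e^{-\beta_t/2}=\delta_t$. If $B_t$ is empty, then \eqref{round} holds even without the term $t^{-2}$.

\emph{Continuous action space.} Put $L_t=c_2\sqrt{\log(2c_1d/\delta_t)}$ and $\omega_t=vdt^2L_t$, so that $e^{-\beta_t/2}=\omega_t^{-d}\delta_t/2$. Let $\vol$ be Lebesgue measure on the affine hull of $\A$, scaled so that $\vol(\A)=1$. Integrating \eqref{one} over $a$ gives $E\vol(B_t)\le\omega_t^{-d}\delta_t/2$. By Markov's inequality, except with probability $\delta_t/2$,
\begin{equation}\label{small}
\vol(B_t)<\omega_t^{-d}.
\end{equation}
Except with probability $dc_1e^{-(L_t/c_2)^2}=\delta_t/2$, all partial derivatives of $f(\cdot,t)$ are at most $L_t$ in absolute value. Since $\|a-a_t^*\|_1\le vd$, the mean value theorem then gives
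\begin{equation}\label{lip}
f\big(a_t^*+\lambda(a-a_t^*),\,t\big)\ge f(a_t^*,t)-\lambda\omega_tt^{-2}\qquad(a\in\A,\ 0\le\lambda\le1).
\end{equation}
Suppose that \eqref{small} and \eqref{lip} hold but \eqref{round} fails. Taking $\lambda=1$ and $a=a_t$ in \eqref{lip} shows that $\omega_t\ge t^2r_t>1$. Taking $\lambda=1/\omega_t$ then shows that $B_t$ contains $a_t^*+(\A-a_t^*)/\omega_t$. This set has volume $\omega_t^{-\dim\A}\ge\omega_t^{-d}$, contradicting \eqref{small}.

\medskip
\textbf{Step 3 (all rounds):}
By \eqref{post}, the Schur complement of $I+\sigma^{-2}K_{t-1}$ in $I+\sigma^{-2}K_t$ is $1+\sigma^{-2}u_t^2$. Since $u_t^2\in[0,1]$, Bernoulli's inequality gives
\begin{equation}\label{det}
(1+\sigma^{-2})^{\sum_{t\le T}u_t^2}\le\prod_{t=1}^T(1+\sigma^{-2}u_t^2)=\det(I+\sigma^{-2}K_T)\le e^{2\gS_T}.
\end{equation}
Thus $4\sum_{t\le T}u_t^2\le c_3\gS_T$. With probability at least $1-\delta$, inequality \eqref{round} holds for every $t$. As $\beta_t$ is increasing, the Cauchy--Schwarz inequality then gives, for every $T$,
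$$R_T\le2\sqrt{\beta_T}\sum_{t=1}^Tu_t+\frac{\pi^2}{6}\le\sqrt{c_3T\beta_T\gS_T}+\frac{\pi^2}{6}.$$
For finite $\A$ the terms $t^{-2}$, and hence $\pi^2/6$, are absent. $\blacksquare$

\section{Proofs on Bounding $\gS_T$}\label{app:B}

\subsection{Proof of Lemma \ref{lem}}

Sum the inequality $\log x\le x-1$ over the eigenvalues of $D^{-1/2}MD^{-1/2}$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

The product formula in \eqref{det} holds for any sequence of actions, so $\gS_T$ is nondecreasing in $T$. We may therefore assume that $\tau$ divides $T$. Fix $a_1,\dots,a_T$ and let $M=I+\sigma^{-2}K_T$. Form $D$ from $M$ by setting to zero each entry $(t,t')$ with $t\not\equiv t'\pmod\tau$.

When the rounds are grouped by residue, $D$ is block diagonal. Each of its $\tau$ blocks is $I+\sigma^{-2}[k_\A(a_t,a_{t'})]$ for a list of $T/\tau$ actions. The matrix $D^{-1}$ vanishes off these blocks and $M-D$ vanishes on them, so the trace in Lemma~\ref{lem} is zero. Hence $\log\det M\le\log\det D\le2\tau\gA_{T/\tau}$. $\blacksquare$

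\subsection{Proof of Corollary \ref{coro}}

By Theorem~\ref{thm2}, it suffices to bound $\gA_n$ for $n=\lceil T/\tau\rceil\ge2$. Fix $a_1,\dots,a_n$ and let $K=[k_\A(a_i,a_j)]$. Let $\Pi$ be an orthogonal projection on $\mathbb{R}^n$ of rank at most $p$. Apply Lemma~\ref{lem} with $M=I+\sigma^{-2}K$ and $D=I+\sigma^{-2}n\Pi$, whose inverse is $(I-\Pi)+\Pi/(1+\sigma^{-2}n)$. The eigenvalues of $K$ are at most $\tr K\le n$, so $\tr\{\Pi(K-n\Pi)\}\le0$. Therefore
\begin{equation}\label{proj}
\log\det(I+\sigma^{-2}K)\le p\log(1+\sigma^{-2}n)+\sigma^{-2}\tr\{(I-\Pi)K\}.
\end{equation}
For the linear kernel, project onto the range of $K$. We can take $p=d$ and the trace vanishes, which proves part 1.

The other two kernels have the form $k_\A(a,a')=E\,e^{\mathrm{i}\xi^\top(a-a')}$ for a random vector $\xi\in\mathbb{R}^d$. For the squared exponential kernel, $\xi\sim N(0,l^{-2}I)$. For the Mat\'ern kernel, $\xi$ has density proportional to $(2\nu/l^2+\|\xi\|^2)^{-\nu-d/2}$ \citep[Section 4.2]{rw}. With $z=(e^{\mathrm{i}\xi^\top a_j})_{j\le n}$, we have $K=E\,zz^*$, so the trace in \eqref{proj} equals $E\|(I-\Pi)z\|^2$.

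Let $\Pi$ project onto the vectors $(q(a_j))_{j\le n}$, where $q$ ranges over real polynomials of degree less than $m$. We can take $p=m^d$, and $I-\Pi$ also annihilates these vectors when $q$ has complex coefficients. Choose $\rho>0$ with $\|a\|\le\rho$ on $\A$. If $\|\xi\|\le m/(e^2\rho)$, the Taylor polynomial of degree $m-1$ approximates $e^{\mathrm{i}\xi^\top a}$ on $\A$ to within $(m/e^2)^m/m!\le e^{-m}$, so $\|(I-\Pi)z\|^2\le ne^{-2m}$. For all other $\xi$ we use $\|(I-\Pi)z\|^2\le\|z\|^2=n$. Hence
$$2\gA_n\le m^d\log(1+\sigma^{-2}n)+\sigma^{-2}n\Big[e^{-2m}+\Pr\big\{\|\xi\|>m/(e^2\rho)\big\}\Big].$$
For the squared exponential kernel the bracket is $\mathcal{O}(e^{-2m})$, and $m=\lceil\log n\rceil$ proves part 2. For the Mat\'ern kernel it is $\mathcal{O}(m^{-2\nu})$, and $m=\lceil n^{1/(2\nu+d)}\rceil$ proves part 3. $\blacksquare$

\end{document}
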